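# Consistency of the factors estimated by sparse PCA: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Despois and Doz showed that, in an approximate dynamic factor model with $N$ series and pervasive factors, sparse PCA and PCA estimate the same factors up to an invertible transformation and a mean squared error $O_P(1/N)$, provided that the $\ell_1$ penalty parameter is $O(1/\sqrt N)$. Their proof follows the sparse PCA algorithm through its iterations. We give a proof of about one page, under the same assumptions, which uses only the fact that the algorithm starts from PCA and never increases its objective function. A few more lines give the rate $O_P(\kappa_1/\sqrt N)$ for any $\ell_1$ penalty parameter $\kappa_1=o(\sqrt N)$, whatever the ridge penalty.

*JEL classification:* C32, C38, C55.
*Keywords:* factor model, sparse PCA, elastic net, consistency, Eckart–Young theorem.

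## 1 Introduction

Factor models summarize large economic datasets by a few common components, usually estimated by principal component analysis (PCA). Each principal component generally involves all the series, which makes it hard to interpret. The SPCA algorithm of Zou, Hastie, and Tibshirani (2006) addresses this with an elastic net penalty that sets many weights to zero. One then needs to know whether the penalized estimator still recovers the factor space.

Kristensen (2017) proved consistency for another sparse PCA algorithm, with a rapidly vanishing penalty. For SPCA, Despois and Doz (2022, Theorem 1) proved, under the assumptions of Doz, Giannone, and Reichlin (2011), that an $\ell_1$ penalty parameter of order $1/\sqrt N$ is allowed. Theirs is the only proof of this theorem that we know of. It computes the subdifferential of the elastic net problem, expands the singular value decomposition (SVD) used in the Procrustes step, carries these expansions through an induction on the iterations, and finally bounds a three-term decomposition of the error. Zhang, Yang, and Xue (2023) also analyze the SPCA iterations, but in a Gaussian sparse spiked model, with another initialization and with sample splitting.

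The purpose of this paper is to prove the theorem of Despois and Doz without analyzing the iterations. The output of SPCA has an objective value no larger than that of PCA, and the penalty paid by PCA is bounded. SPCA therefore gives a nearly optimal low-rank fit to the data. Because the singular values of the data have a gap, every such fit is close to the PCA fit, and it only remains to rescale the factors.

The tools are known, and our contribution is to show that they suffice. Comparing objective values is the "basic inequality" of lasso theory (Bühlmann and van de Geer, 2011), and Vu and Lei (2013, Lemma 4.2) combine such a comparison with a curvature bound to study constrained PCA. The monotonicity of SPCA is noted by Despois and Doz (footnote 10) and by Zhang, Yang, and Xue, in connection with numerical convergence. Our only lemma is a case of the concavity bound for rank constraints in Barber and Ha (2018). We prove it in three lines by lengthening the residual, a classical device for sets of positive reach (Federer, 1959, Section 4.8; see Luke, 2013, for rank constraints).

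The shorter argument also gives more. Its constants do not depend on the number of iterations, a dependence that the original induction does not track. It does not invert the sample covariance matrix, which is singular when there are more series than periods. Finally, it extends to any $\ell_1$ penalty parameter that is $o(\sqrt N)$ and to any ridge penalty.

Section 2 sets out the model, the estimators and the results, and Section 3 offers concluding remarks. Appendix A proves the theorem of Despois and Doz, and Appendix B proves the extension.

We write $\|v\|_1$ and $\|v\|_2$ for the $\ell_1$ and $\ell_2$ norms of a vector. For a matrix $Z$, $s_j(Z)$ is the $j$th largest singular value, $\|Z\|=s_1(Z)$ is the spectral norm, and $\|Z\|_F$ is the Frobenius norm. A *rank-$r$ truncation* of $Z$ is obtained by keeping the $r$ largest terms of an SVD of $Z$. All limits are taken as $N,T\to\infty$, with no restriction on $N/T$.

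## 2 Econometric framework

### 2.1 Dynamic factor model

The data are $N$ centered stationary series, observed at dates $t=1,\dots,T$ and generated by

$$X_t=\Lambda F_t+e_t. \tag{1}$$

The number $r$ of factors is fixed, $\Lambda$ is the $N\times r$ loading matrix, and the factors are normalized so that $E(F_tF_t')=I_r$. The idiosyncratic process $(e_t)$ is uncorrelated with $(F_t)$ and has covariance matrix $\Sigma_e$. Let $X$ be the $T\times N$ matrix with rows $X_t'$, and let $S=X'X/T$.

### 2.2 Principal component analysis

Let $\widehat d_1\ge\dots\ge\widehat d_N$ be the eigenvalues of $S$, with orthonormal eigenvectors $\widehat p_1,\dots,\widehat p_N$. Put $\widehat D=\operatorname{diag}(\widehat d_1,\dots,\widehat d_r)$ and $\widehat P=(\widehat p_1,\dots,\widehat p_r)$. The PCA factors $\widehat F_t'$ are the rows of

$$\widehat F=X\widehat P\widehat D^{-1/2}, \tag{2}$$

so that $\widehat F'\widehat F/T=I_r$.

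### 2.3 Sparse principal component analysis

The penalty parameters $\kappa_1,\kappa_2\ge0$ may depend on $N$ and $T$. The SPCA objective function is

$$Q(A,B)=\frac1T\|X-XBA'\|_F^2+\kappa_1\sum_{j=1}^r\|b_j\|_1+\kappa_2\sum_{j=1}^r\|b_j\|_2^2, \tag{3}$$

where $A$ and $B=(b_1,\dots,b_r)$ are $N\times r$ matrices and $A'A=I_r$.

**SPCA algorithm and estimators.** The algorithm starts from $A^{(1)}=\widehat P$. At iteration $k$, it takes $B^{(k)}$ to minimize $Q(A^{(k)},\cdot)$, and then $A^{(k+1)}$ to minimize $Q(\cdot,B^{(k)})$ subject to $A'A=I_r$. Neither step increases $Q$. Hence every iterate $(A,B)=(A^{(k)},B^{(k)})$ satisfies

$$A'A=I_r\quad\text{and}\quad Q(A,B)\le Q(\widehat P,B^{(1)})=\min_{B^*}Q(\widehat P,B^*). \tag{4}$$

So does every limit point of the iterates, by continuity, and every global minimizer of $Q$. From now on, $(A,B)$ is any pair satisfying (4), so the results hold for any stopping rule. The SPCA factors $\widetilde F_t'$ are the rows of

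$$\widetilde F=XB\widetilde\Delta^{-1/2},\qquad \widetilde\Delta=\frac1T\operatorname{diag}\big(\|Xb_1\|_2^2,\dots,\|Xb_r\|_2^2\big). \tag{5}$$

The proofs show that (2) and (5) are well defined with probability tending to one.

**Consistency of the estimated factors.** Like Despois and Doz, we work under the assumptions of Doz, Giannone, and Reichlin (2011), which we call the *DGR assumptions*. They consist of stationarity, moment and linear-process conditions (A1–A3 in that paper, invoked in Proposition 2 of Despois and Doz), together with the following.

**Assumption CR1.** $\liminf_N s_r(\Lambda'\Lambda)/N>0$.

**Assumption CR2.** $\limsup_N s_1(\Lambda'\Lambda)/N<\infty$.

**Assumption CR3.** $\limsup_N\sum_{h\in\mathbb Z}\|E(e_te_{t-h}')\|<\infty$.

**Assumption CR4.** $\inf_N s_N(\Sigma_e)>0$.

We take one fact from Lemma 2 in the Appendix of Doz, Giannone, and Reichlin (2011), the lemma on which the original proof also relies. Under the DGR assumptions,

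$$\frac1N\|S-\Lambda\Lambda'\|=O\Big(\frac1N\Big)+O_P\Big(\frac1{\sqrt T}\Big). \tag{6}$$

This is a law of large numbers for the sample covariance matrix, and it involves neither estimator. Indeed, $E(S)-\Lambda\Lambda'=\Sigma_e$ is bounded by CR3, and $E\|S-E(S)\|^2\le\sum_{i,j}\operatorname{Var}(S_{ij})$. Thus (6) holds whenever the sample covariances have variances that are uniformly $O(1/T)$. Our proofs use only CR1, CR2, and the fact that the left side of (6) is $o_P(1)$.

**Theorem 1** (Despois and Doz). *Under the DGR assumptions, if $\kappa_1=O(1/\sqrt N)$ and $\kappa_2=O(1)$, there is an invertible $r\times r$ matrix $M$, with $M=O_P(1)$ and $M^{-1}=O_P(1)$, for which*

$$\frac1T\sum_{t=1}^T\|\widetilde F_t-M\widehat F_t\|_2^2=O_P\Big(\frac1N\Big). \tag{7}$$

The proof is in Appendix A.

The condition on $\kappa_2$ is implicit in Despois and Doz: their statement does not mention it, but their equation (A13) uses it. The next result removes this condition and also weakens the one on $\kappa_1$.

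**Theorem 2.** *Under the DGR assumptions, if $\kappa_1=o(\sqrt N)$, then for any sequence $\kappa_2\ge0$ the conclusion of Theorem 1 holds with $O_P(\kappa_1/\sqrt N)$ on the right side of (7). In particular, (7) holds whenever $\kappa_1=O(1/\sqrt N)$.*

The proof is in Appendix B.

## 3 Conclusions

With pervasive factors and $\kappa_1=o(\sqrt N)$, the agreement between SPCA and PCA follows from one inequality between objective values and a gap in the singular values of the data. The form of the updates plays no role, so the results apply to any other algorithm whose output satisfies (4). Like the original theorem, they concern the factor space and the error averaged over time. They do not address consistency at a given date or the recovery of zero loadings.

## References

Barber, R. F. and W. Ha (2018). Gradient descent with non-convex constraints: Local concavity determines convergence. *Information and Inference 7*(4), 755–806.

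Bühlmann, P. and S. van de Geer (2011). *Statistics for High-Dimensional Data*. Springer.

Despois, T. and C. Doz (2022). Identifying and interpreting the factors in factor models via sparsity: Different approaches. Working Paper 2022-12, Paris School of Economics. Published in the *Journal of Applied Econometrics* (2023). Our references are to the working paper.

Doz, C., D. Giannone, and L. Reichlin (2011). A two-step estimator for large approximate dynamic factor models based on Kalman filtering. *Journal of Econometrics 164*(1), 188–205.

Eckart, C. and G. Young (1936). The approximation of one matrix by another of lower rank. *Psychometrika 1*(3), 211–218.

Federer, H. (1959). Curvature measures. *Transactions of the American Mathematical Society 93*(3), 418–491.

Horn, R. A. and C. R. Johnson (2013). *Matrix Analysis* (2nd ed.). Cambridge University Press.

Kristensen, J. T. (2017). Diffusion indexes with sparse loadings. *Journal of Business & Economic Statistics 35*(3), 434–451.

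Luke, D. R. (2013). Prox-regularity of rank constraint sets and implications for algorithms. *Journal of Mathematical Imaging and Vision 47*(3), 231–238.

Vu, V. Q. and J. Lei (2013). Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics 41*(6), 2905–2947.

Zhang, T., H. Yang, and L. Xue (2023). Theoretical guarantees for sparse principal component analysis based on the elastic net. arXiv:2212.14194.

Zou, H., T. Hastie, and R. Tibshirani (2006). Sparse principal component analysis. *Journal of Computational and Graphical Statistics 15*(2), 265–286.

## A Proof of Theorem 1

### Preliminary results and notations

We use two textbook facts (Horn and Johnson, 2013, Chapter 7).

- *Weyl's inequality.* For matrices of the same size, $|s_j(Z_1)-s_j(Z_2)|\le\|Z_1-Z_2\|\le\|Z_1-Z_2\|_F$.
- *The Eckart–Young (1936) theorem.* A rank-$r$ truncation of a matrix minimizes the Frobenius distance to that matrix among all matrices of rank at most $r$.

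Put

$$Y=\frac{X}{\sqrt{NT}},\qquad U=\frac{\widehat F}{\sqrt T},\qquad H=\Big(\frac{\widehat D}{N}\Big)^{1/2}=\operatorname{diag}\big(s_1(Y),\dots,s_r(Y)\big).$$

Then $U'U=I_r$, and $Y_r=Y\widehat P\widehat P'=UH\widehat P'$ is a rank-$r$ truncation of $Y$.

**Preliminary property.** *There are constants $0<c\le C$ such that, with probability tending to one,*

$$c\le s_r(Y)\le s_1(Y)\le C\quad\text{and}\quad 2s_{r+1}(Y)\le s_r(Y). \tag{A1}$$

*Proof.* By Weyl's inequality and (6), $s_j(Y)^2=s_j(S)/N=s_j(\Lambda\Lambda')/N+o_P(1)$. For $j\le r$ and large $N$, CR1 and CR2 keep $s_j(\Lambda\Lambda')/N$ between two positive constants. For $j=r+1$, it is zero. □

**Lemma 1.** *Let $V_r$ be a rank-$r$ truncation of a matrix $V$ with $2s_{r+1}(V)\le s_r(V)$. For every $Z$ of rank at most $r$,*

$$\|Z-V_r\|_F^2\le2\big(\|V-Z\|_F^2-\|V-V_r\|_F^2\big).$$

*Proof.* Let $R=V-V_r$ and $W=V_r-Z$. The discarded singular values remain at most $s_r(V)$ when doubled, so $V_r$ is also a rank-$r$ truncation of $V_r+2R$. Applying the Eckart–Young theorem to that matrix and expanding the squares gives

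$$0\le\|W+2R\|_F^2-\|2R\|_F^2=2\big(\|W+R\|_F^2-\|R\|_F^2\big)-\|W\|_F^2.\qquad\square$$

### Proof of Theorem 1

We work on the event (A1), with $N$ and $T$ large. Otherwise we set $M=I_r$, which does not affect any $O_P$ statement.

**Step 1 (the two fits are close).** The columns of $\widehat P$ have unit length, hence $\ell_1$ norm at most $\sqrt N$. By (4), $Q(A,B)\le Q(\widehat P,\widehat P)$. Dropping the penalty on the left and dividing by $N$ gives

$$\|Y-YBA'\|_F^2\le\|Y-Y_r\|_F^2+\frac{r(\kappa_1\sqrt N+\kappa_2)}{N}.$$

Since $YBA'$ has rank at most $r$, Lemma 1 yields

$$\|YBA'-UH\widehat P'\|_F\le\varepsilon,\qquad\text{where }\ \varepsilon^2=\frac{2r(\kappa_1\sqrt N+\kappa_2)}{N}. \tag{A2}$$

By hypothesis, $\varepsilon^2=O(1/N)$.

**Step 2 (rescaling).** This step uses only the inequality in (A2), the fact that $\varepsilon\to0$, and the fact that the diagonal entries of $H$ lie in $[c,C]$. We may assume that $\varepsilon\le c/2$.

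As $A'A=I_r$, the $r$ singular values of $YB$ are the $r$ largest ones of $YBA'$. By (A2) and Weyl's inequality, they lie in $[c/2,2C]$. So do the column lengths of $YB$, since they lie between its extreme singular values. Let $K=\operatorname{diag}(\|Yb_1\|_2,\dots,\|Yb_r\|_2)$. Then $\widetilde F/\sqrt T=YBK^{-1}$ is well defined, and its $r$ singular values lie in $[c/(4C),\,4C/c]$.

Define $M$ by $M'=H\widehat P'AK^{-1}$. Multiplying the matrix in (A2) on the right by $AK^{-1}$, whose spectral norm is at most $2/c$, gives

$$\Big(\frac1T\sum_{t=1}^T\|\widetilde F_t-M\widehat F_t\|_2^2\Big)^{1/2}=\Big\|\frac{\widetilde F}{\sqrt T}-UM'\Big\|_F\le\frac{2\varepsilon}{c}. \tag{A3}$$

This proves (7). Finally, $M$ has the same singular values as $UM'$. By (A3) and Weyl's inequality, they are within $2\varepsilon/c\to0$ of the interval $[c/(4C),\,4C/c]$. Hence $M$ is invertible, and both $\|M\|$ and $\|M^{-1}\|$ are bounded. □

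## B Proof of Theorem 2

We absorb the ridge penalty into the least squares term before applying Lemma 1. We again work on the event (A1).

Suppose first that $\kappa_2>0$, and put

$$G=(S+\kappa_2I_N)^{1/2},\qquad V=G^{-1}S,\qquad \gamma_j=\frac{\widehat d_j}{\widehat d_j+\kappa_2},\qquad \Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_r).$$

Whenever $A'A=I_r$,

$$\begin{aligned}
Q(A,B)-\kappa_1\sum_{j=1}^r\|b_j\|_1&=\operatorname{tr}S-2\operatorname{tr}(SBA')+\operatorname{tr}(B'G^2B)\\
&=\|V-GBA'\|_F^2+\operatorname{tr}S-\|V\|_F^2,
\end{aligned}$$

and the last two terms do not depend on $(A,B)$.

The symmetric matrix $V$ has eigenvectors $\widehat p_j$ and eigenvalues $(\gamma_j\widehat d_j)^{1/2}=(N\gamma_j)^{1/2}s_j(Y)$. Since $\gamma_j$ is nonincreasing in $j$, (A1) gives $2s_{r+1}(V)\le s_r(V)$, and $V_r=G\widehat P\Gamma\widehat P'$ is a rank-$r$ truncation of $V$.

By (4), $Q(A,B)\le Q(\widehat P,\widehat P\Gamma)$, and each column of $\widehat P\Gamma$ has $\ell_1$ norm at most $\gamma_1\sqrt N$. As in Step 1, Lemma 1 gives

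$$\|G(BA'-\widehat P\Gamma\widehat P')\|_F^2\le2r\gamma_1\kappa_1\sqrt N.$$

Now multiply on the left by $YG^{-1}/\gamma_1$. Since $\|YG^{-1}\|^2=\|G^{-1}SG^{-1}\|/N=\gamma_1/N$ and $Y\widehat P=UH$, we obtain

$$\Big\|Y\frac{B}{\gamma_1}A'-U\frac{H\Gamma}{\gamma_1}\widehat P'\Big\|_F^2\le\frac{2r\kappa_1}{\sqrt N}. \tag{B1}$$

If $\kappa_2=0$, then (B1) also holds, with $\Gamma=I_r$ and $\gamma_1=1$, because it reduces to (A2).

For $j\le r$ we have $c^2/C^2\le\widehat d_j/\widehat d_1\le\gamma_j/\gamma_1\le1$, so the diagonal entries of $H\Gamma/\gamma_1$ lie in $[c^3/C^2,\,C]$. Moreover, replacing $B$ by $B/\gamma_1$ leaves $\widetilde F$ in (5) unchanged. Step 2 therefore applies with $B/\gamma_1$, $H\Gamma/\gamma_1$ and $c^3/C^2$ in place of $B$, $H$ and $c$, and with $\varepsilon^2=2r\kappa_1/\sqrt N\to0$. It gives the stated rate and the bounds on $M$ and $M^{-1}$. □
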